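# The Smallest Auxiliary Alphabet for Vector Dirty Paper Coding at High SNR or Under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(\varepsilon)$ be the fewest auxiliary letters for which the single-letter Gelfand–Pinsker rate of an $n$-dimensional Gaussian dirty paper channel is within $\varepsilon$ of capacity. As $\varepsilon\to0$, the ratio $M(\varepsilon)/\log^n(1/\varepsilon)$ is determined up to a factor that tends to one when the signal-to-noise ratio (SNR) or the interference power grows in all directions. The constant involves a quadrature density and the fractional chromatic number of a family of ellipsoids. The converse covers all encoders and dithers. Under strong interference, the coloring reduces to sphere packing, and nested lattices are asymptotically optimal for $n=1,8,24$ and, by a recent computer-assisted result, for $n=2$. At high SNR with interference no stronger than the signal, the coloring is solved in every dimension by a radial fold onto a ball.

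## I. Introduction

Costa's scheme for dirty paper coding (DPC) has a Gaussian auxiliary variable [1]. Şener et al. replace it with $M$-ary amplitude shift keying (ASK), a modulo operator, and probabilistic shaping [2], and they treat vector broadcast channels by coding each real dimension separately [3]. Capacity is approached as $M$ grows. The modulo operator lets one letter represent many values of Costa's variable. We ask how many letters are needed when this reuse may follow any pattern, and which pattern is best.

We answer in every dimension, for vanishing gap to capacity, provided the SNR is high or the interference is strong. The main step shows that every near-optimal scheme is close to a labeled discretization of Costa's variable. The points must integrate band-limited functions accurately, and points with the same label must define disjoint ellipsoids. Conversely, these two properties suffice. Minimizing the alphabet thus becomes a coloring problem.

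Sec. II introduces two geometric constants, and Sec. III states the result. Secs. IV and V prove the upper and lower bounds. Sec. VI lists open problems.

## II. Preliminaries

### A. Notation

Logarithms are natural, $[t]^+=\max(t,0)$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The centered Gaussian density with covariance $\Sigma$ is $\varphi_\Sigma$.

We set $L=\log(1/\varepsilon)$ and let $L\to\infty$ with all other parameters fixed. The relation $a\lesssim b$ means $a\le e^{O(\sqrt L)}b$, so it absorbs powers of $L$. Implied constants never depend on the coding scheme.

Let $\delta_n$ be the greatest number of points per unit volume of a subset of $\mathbb R^n$ with minimum distance 1. It is standard that periodic sets approach $\delta_n$, and that $\delta_n$ is the limiting optimal density in large balls.

### B. Quadratures

A positive measure $\nu$ on $\mathbb R^n$ is a *quadrature* if $\int g\,d\nu=\int g\,dx$ for every Schwartz function $g$ such that $\hat g$ has compact support in $\{|\xi|<2\pi\}$. Translates of quadratures are quadratures. Let $N(R)$ be the least number of support points that a quadrature can have in $(0,R)^n$, and define

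$$\sigma_n=\sup_{R>0}N(R)/R^n. \tag{1}$$

Filling a region with cubes shows that every quadrature has at least $\sigma_n-o(1)$ support points per unit volume in large dilates of a Jordan measurable set. The next lemma is proved in the Appendix.

**Lemma 1.** (a) For $0<\Omega<2\pi$, every quadrature $\nu$ and Schwartz function $g$ satisfy

$$\Big|\int g\,d\nu-\int g\,dx\Big|\le c_{n,\Omega}\sum_{|\beta|\le n+1}\int_{|\xi|\ge\Omega}|\partial^\beta\hat g|\,d\xi. \tag{2}$$

(b) If a lattice has minimum distance 1 and $\delta$ points per unit volume, then $\sigma_n\le1/\delta$.

(c) Let $h\not\equiv0$ be real and continuous, with $h,\hat h$ integrable, $\hat h\ge0$, and $h(x)\le0$ for $|x|\ge1$. Then $\sigma_n\ge\hat h(0)/h(0)$. In particular, $\sigma_n>0$.

The conditions in (c) are those of Cohn and Elkies [4]. Cohen, Cohn, and Viazovska use them to bound spectral gaps of point processes [5, Thm. 3.1], and (c) is a weighted version of that argument.

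For $n=1,2,8,24$, the integer, hexagonal, $E_8$, and Leech lattices attain $\delta_n$, and there is a function as in (c) with $h(0)/\hat h(0)=\delta_n$. For $n=1$ it is $[1-|x|]^+$. For $n=8$ and $24$, see [6], [7]. For $n=2$, see the computer-assisted preprint [8], on which only our value of $\sigma_2$ depends. Hence

$$\sigma_n=1/\delta_n=1,\ \ \sqrt3/2,\ \ 2^{-4},\ \ 2^{-24}\qquad\text{for }n=1,2,8,24. \tag{3}$$

### C. Coloring Ellipsoids

Fix an $n\times n$ matrix $\Theta\succ0$. Give each $x\in\mathbb R^n$ a *cell* and a weight:

$$\mathcal E(x)=\{s: s^T\Theta^{-1}s+|x-s|^2<1\},\qquad w(x)=\big([1-x^T(I+\Theta)^{-1}x]^+\big)^{n/2}. \tag{4}$$

The cell is nonempty exactly when $w(x)>0$. Call a Riemann integrable $f\ge0$ *admissible* if it vanishes where $w$ does, and if $\sum_jf(x_j)\le1$ whenever the cells $\mathcal E(x_j)$ are pairwise disjoint. Define

$$\chi_n(\Theta)=\sup_{f\text{ admissible}}\int f(x)w(x)\,dx. \tag{5}$$

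This is the weighted fractional chromatic number of the intersection graph of the cells, written in dual form. The Appendix evaluates it in three cases.

**Lemma 2.** (a) Every admissible $f$ has $\int f\le2^n/\delta_n$. Moreover, $\chi_n(\Theta)\to2^n/\delta_n$ as the least eigenvalue of $\Theta$ tends to infinity.

(b) If $n=1$, or if $n$ is arbitrary and $\Theta\preceq I$, then

$$\chi_n(\Theta)=\int_{|x|<1}w(x)\,dx. \tag{6}$$

## III. Vector Dirty Paper Channels

### A. Model and Earlier Work

Consider the real $n$-dimensional channel

$$Y=X+S+Z,\qquad S\sim\mathcal N(0,Q),\quad Z\sim\mathcal N(0,I),\quad \mathrm E[XX^T]\preceq K, \tag{7}$$

where $K,Q\succ0$ and the transmitter knows $S$. Its capacity is $C=\frac12\log\det(I+K)$. Such channels arise after noise whitening in the Gaussian broadcast scheme of [3, Sec. III-B].

An *$M$-ary scheme* consists of a shared dither $D$, independent of $S$, and a possibly random map from $(D,S)$ to $(U,X)$, where $U$ takes at most $M$ values. The noise is independent of $(D,S,U,X)$. The scheme has the Gelfand–Pinsker rate [9]

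$$I(U;Y|D)-I(U;S|D). \tag{8}$$

Let $M(\varepsilon)$ be the least $M$ for which (8) can be at least $C-\varepsilon$.

Lattice strategies achieve $C$ as the lattice dimension grows [10]. The finite-$M$ estimates in [3] have errors of order $1/M$ for a fixed modulo interval. Discrete Gaussian shaping and its analysis by flatness are developed in [11] and applied to DPC in [12]; our encoder extends this shaping rule and that of [2] to weighted point sets. For scalar channels without interference, Wu and Verdú showed that finite constellations have exponentially small gaps [13], and Ma, Wu, and Yang found the required size up to constant factors [14]. We know of no earlier matching converse for the auxiliary alphabet of DPC.

### B. Main Result

Define

$$\alpha=K(I+K)^{-1},\qquad \Theta=K^{-1/2}\alpha Q\alpha K^{-1/2},\qquad A=\frac{\sigma_ne^C}{(\sqrt2\,\pi)^n}. \tag{9}$$

Thus $\Theta$ is the interference-to-signal ratio in Costa's variable $X+\alpha S$.

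**Theorem 1.** For every $n$ and $\zeta>0$ there is a $\gamma$ such that, if $K\succeq\gamma I$ or $\Theta\succeq\gamma I$, then

$$1-\zeta\le\liminf_{\varepsilon\to0}\frac{M(\varepsilon)}{A\,\chi_n(\Theta)L^n}\le\limsup_{\varepsilon\to0}\frac{M(\varepsilon)}{A\,\chi_n(\Theta)L^n}\le1+\zeta. \tag{10}$$

The upper bound needs no dither.

We abbreviate statements of the form (10) by $\approx$. Lemmas 1 and 2 give the following special cases.

- **Strong interference, any SNR.** If $\Theta\succeq\gamma I$, then
$$M(\varepsilon)\approx\frac{\sigma_n}{\delta_n}\,e^C\Big(\frac{\sqrt2\,L}{\pi}\Big)^n. \tag{11}$$
Nested lattices attain this for $n=1,2,8,24$; see Sec. IV-D. In particular, uniform ASK with modulo labels is asymptotically optimal for $n=1$. For diagonal $K$ and $Q$, coding each coordinate separately enlarges the joint alphabet by the factor $4/3$, $2^8$, or $2^{48}$ for $n=2,8,24$.

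- **Scalar channel, high SNR, any interference.** If $n=1$ and $K\ge\gamma$, then
$$M(\varepsilon)\approx\Big(\frac{\vartheta}{\sin\vartheta}+\cos\vartheta\Big)\frac{e^CL}{\sqrt2\,\pi},\qquad \vartheta=\arcsin\frac1{\sqrt{1+\Theta}}. \tag{12}$$
As the interference grows from weak to strong, the capacity stays fixed but the alphabet grows by the factor $4/\pi$.

- **High SNR, weak or moderate interference.** If $K\succeq\gamma I$ and $Q\preceq K$, then $\Theta\preceq I$, so (6) applies in every dimension. For example, one complex dimension with $\Theta=\theta I$, $\theta\le1$, has
$$M(\varepsilon)\approx\frac{\sqrt3}{8\pi}\cdot\frac{1+2\theta}{1+\theta}\,e^CL^2. \tag{13}$$

The coloring behind the last case pairs a point $x$ outside the unit ball with $x-2x/|x|$. This radial fold takes the place of a modulo-lattice operator. For $n\ge2$, formula (6) must fail for large $\Theta$, because the unit ball has volume less than $2^n/\delta_n$.

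### C. Normalization

Multiply (7) by $\alpha^{1/2}$ and keep the symbols $X,S,Z,Y$. The noise now has covariance $\alpha$, the constraint is $\mathrm E[XX^T]\preceq K-\alpha$, and $S$ has density $p=\varphi_{Q'}$ with $Q'=(I+K)^{1/2}\Theta(I+K)^{1/2}$. Under Costa's scheme, $(S,Y)$ has density

$$r(s,y)=p(s)\varphi_K(y-s),$$

and $Y$ has covariance $\Gamma=K+Q'$. Either hypothesis of Theorem 1 gives $\Gamma\succeq\gamma I$.

A *bump* with center $v$ and weight $\omega\ge0$ is a function $B(y)=\omega\varphi_I(y-v)$. Completing the square gives

$$r(s,y)B(y)=m_B(s)\,\varphi_\alpha\big(y-s-\alpha(v-s)\big),\qquad m_B(s)=\omega\,p(s)\varphi_{I+K}(v-s). \tag{14}$$

We call $m_B(s)$ the *mass* of $B$ at $s$. It is a constant times $\omega e^{-\Phi(s,v)}$, where

$$\Phi(s,v)=\tfrac12s^TQ'^{-1}s+\tfrac12(v-s)^T(I+K)^{-1}(v-s).$$

Also define

$$\Psi(v)=\min_s\Phi(s,v)=\tfrac12v^T(I+\Gamma)^{-1}v,\qquad \Psi_0(y)=\tfrac12y^T\Gamma^{-1}y.$$

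Fix $0<\eta<1/5$, put $\rho_1=4/\sqrt\eta$, and take $\gamma\ge72/\eta^3$. Then $\Psi\le\Psi_0\le(1+\eta)\Psi$. If $|y-y'|\le\rho_1\sqrt L$, then $\Psi_0(y-y')\le\eta^2L/9$. Since $\sqrt\Psi$ is a norm, such $y,y'$ satisfy

$$\Psi(y)\le L\ \Longrightarrow\ \Psi(y')\le\Psi(y)+\eta L, \tag{15}$$

and the same holds for $\Psi_0$.

Finally, let $\Pi_\lambda=(2\lambda L)^{-1/2}(I+K)^{-1/2}$ and $x=\Pi_\lambda v$. Then

$$\Pi_\lambda\{s:\Phi(s,v)<\lambda L\}=\mathcal E(x),\qquad \frac{\sigma_n}{(2\pi)^n}\big([\lambda L-\Psi(v)]^+\big)^{n/2}dv=\lambda^nAL^nw(x)\,dx. \tag{16}$$

## IV. Proof of the Upper Bound in Theorem 1

### A. Coding with Labeled Bumps

**Lemma 3.** Suppose that for each small $\varepsilon$ there are bumps $B_j$, with centers $v_j$, weights $\omega_j$, sum $F$, and labels from a set of size $M$, such that:

(i) $(F(y)-1)^2\lesssim\varepsilon^\eta\min(1,\varepsilon e^{\Psi(y)})$ uniformly in $y$;

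(ii) bumps with the same label have pairwise disjoint sets $\mathcal S_j=\{s:\Phi(s,v_j)<(1+\eta)L\}$;

(iii) each unit cube contains the centers of at most $L^{O(1)}$ bumps.

Then, for small $\varepsilon$, an undithered $M$-ary scheme has rate at least $C-\varepsilon$.

*Proof.* Let $G=F*\varphi_K$. Both $F$ and $G$ take values in $[1/2,3/2]$. Given $S=s$, choose $J=j$ with probability $\omega_j\varphi_{I+K}(v_j-s)/G(s)$. Send $X=\alpha(v_J-S)$, and let $U$ be the label of $J$.

By (14), $(S,J,Y)$ has density $r(s,y)B_j(y)/G(s)$. Hence $S-Y-J$ is a Markov chain, and the rate is

$$I(U;Y|S)\ge I(J;Y|S)-H(J|U,S)=\mathrm E\log\frac{\varphi_\alpha(Z)}{\varphi_K(X+Z)}-\mathrm E\log\frac{F(Y)}{G(S)}-H(J|U,S). \tag{17}$$

The second expectation is a divergence. Bound it by the chi-squared divergence, and note that $G(s)$ is the conditional mean of $F$ under $r$:

$$\mathrm E\log\frac{F(Y)}{G(S)}\le\iint r\,\frac{(F-G)^2}{G^2}\le4\int\varphi_\Gamma(F-1)^2\lesssim\varepsilon^{1+\eta}. \tag{18}$$

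Next, for all $b\in\mathbb R^n$ we have

$$\mathrm E\big[e^{b\cdot(v_J-s)}\,\big|\,S=s\big]=e^{b^T(I+K)b/2}\,\frac{G(s+(I+K)b)}{G(s)}\le3e^{b^T(I+K)b/2}.$$

Averaging over $b\sim\mathcal N(0,t(I+K)^{-1})$ and over $S$ gives $\mathrm E\,e^{t\Phi(S,v_J)}\le3(1-t)^{-n}$ for $0<t<1$.

Given $(u,s)$, assign the value $1-\varepsilon^2$ to the index with label $u$ and $s\in\mathcal S_j$, if there is one. Assign $\varepsilon^3e^{-|v_j|}$ to every other index. By (ii) and (iii), these values sum to at most one. The cross-entropy bound and the choice $t=1-1/L$ give

$$H(J|U,S)\le2\varepsilon^2+\mathrm E\big[(3L+|v_J|)\,\mathbf 1\{\Phi(S,v_J)\ge(1+\eta)L\}\big]\lesssim\varepsilon^{1+\eta}. \tag{19}$$

It remains to meet the input constraint. Keep the bumps, but run the normalization and the encoder with a symmetric matrix $K'$ in place of $K$, where $\|K'-K\|\le1/L$. The quadratic forms change by factors $1+O(1/L)$, so (18) and (19) hold uniformly in $K'$.

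Let $\tilde K(K')$ be the second moment of the input before normalization. Since $(S,Y)$ has density $rF/G$, the function $\tilde K$ is continuous and $\|\tilde K(K')-K'\|\lesssim\varepsilon^{\eta/2}$. Brouwer's theorem, applied to $K'\mapsto K+K'-\tilde K(K')$, gives a $K'$ with $\tilde K(K')=K$. For this choice, the first expectation in (17) is

$$\tfrac12\log\det(I+K')+\tfrac12\operatorname{tr}\big((I+K')^{-1}(K-K')\big)\ge C$$

by concavity of $\log\det$. ∎

### B. Choosing the Bumps

Tile $\mathbb R^n$ with cubes $\mathcal C_k$ of side $\rho\sqrt L$, where $\mathcal C_0$ is centered at the origin and $\rho$ is chosen below. Let $\mathcal C_k^+$ be the concentric open cube of side $(\rho+2\rho_1)\sqrt L$. Put

$$\ell_k=3\eta L+\max_{\mathcal C_k}\,[L-\Psi]^+,\qquad \Omega_k=(1+\eta)\sqrt{\ell_k}.$$

By (1) and rescaling, there is a quadrature $\nu_k$, with bandwidth $\Omega_k$ in place of $2\pi$, that has at most

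$$\sigma_n(\Omega_k/2\pi)^n\operatorname{vol}(\mathcal C_k^+) \tag{20}$$

support points in $\mathcal C_k^+$. Multiply $\nu_k$ by $\mathbf 1_{\mathcal C_k}*\varphi_{I/\eta}$ and restrict it to $\mathcal C_k^+$. The resulting atoms, for all $k$, are the centers and weights of our bumps. Condition (iii) follows from (20).

To check (i), write

$$F(y)=\sum_k\int_{\mathcal C_k}\int_{\mathcal C_k^+}\varphi_{I/\eta}(v-z)\varphi_I(y-v)\,d\nu_k(v)\,dz.$$

The integrand is $\varphi_{(1+1/\eta)I}(y-z)$ times a Gaussian density in $v$ with covariance $I/(1+\eta)$. Rescale and apply (2) with $\Omega=2\pi/\sqrt{1+\eta}$. This shows that the $\nu_k$-integral of the latter density over $\mathbb R^n$ differs from 1 by $\lesssim e^{-\ell_k/2}$.

For $z\in\mathcal C_k$ and $v\notin\mathcal C_k^+$, we have $\varphi_{I/\eta}(v-z)=O(\varepsilon^4)\varphi_{2I/\eta}(v-z)$. The same factorization therefore shows that the restrictions to $\mathcal C_k^+$ change $F$ by $O(\varepsilon^4)$. We obtain

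$$|F(y)-1|\lesssim\varepsilon^4+\sum_ke^{-\ell_k/2}\int_{\mathcal C_k}\varphi_{(1+1/\eta)I}(y-z)\,dz.$$

The region $|z-y|>\rho_1\sqrt L$ contributes $\lesssim\varepsilon^4$. Elsewhere, (15) gives $\ell_k\ge2\eta L+[L-\Psi(y)]^+$. This proves (i).

### C. Choosing the Labels

Call $j$ *relevant* if $\mathcal S_j$ is nonempty. The other bumps may be labeled arbitrarily. Set $\lambda=1+5\eta$ and $x_j=\Pi_\lambda v_j$.

We will tile $x$-space with boxes that do not depend on $L$, and assign each relevant $j$ to a box whose points are all within $\eta/10$ of $x_j$. The function $\sqrt{\Phi(s,v)/(\lambda L)}$ is 1-Lipschitz in $x=\Pi_\lambda v$. Hence, if $x$ lies in the box of $j$, then

$$\Phi(s,v)<(1+2\eta)L\ \text{ for }s\in\mathcal S_j,\qquad\text{so}\qquad\mathcal E(x)\supseteq\Pi_\lambda\mathcal S_j. \tag{21}$$

Form a graph whose vertices are the boxes $a$ that receive $N_a>0$ indices. There are $O(1)$ vertices. Join two boxes if they receive indices whose sets $\mathcal S_j$ intersect. Condition (ii) holds if each label is confined to an independent set $\mathcal I$ and is used at most once per box.

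Minimize $\sum_{\mathcal I}t_{\mathcal I}$ subject to $t_{\mathcal I}\ge0$ and $\sum_{\mathcal I\ni a}t_{\mathcal I}\ge N_a$, and give $\lceil t_{\mathcal I}\rceil$ labels to $\mathcal I$. Linear programming duality gives

$$M\le\sum_aN_af_a+O(1), \tag{22}$$

for some $f_a\ge0$ whose sum over each independent set is at most one. Let $f$ equal $f_a$ on box $a$ and zero elsewhere. By (21), points in equal or adjacent boxes have intersecting cells. Thus $f$ is admissible.

*Case $K\succeq\gamma I$.* Take $\rho=2\rho_1/\eta$. The boxes are the sets $\Pi_\lambda\mathcal C_k$, and relevant atoms of $\nu_k$ go to box $k$. For $\gamma$ large in terms of $n$ and $\eta$, each $\Pi_\lambda\mathcal C_k^+$ has diameter at most $\eta/10$.

On a cube that gives a vertex, $\Psi$ is at most $(1+2\eta)L$ and varies by at most $\eta L$. Hence $\ell_k\le\lambda L-\Psi$ there. Now (16), (20), and (22) give

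$$M\le(1+\eta)^{2n}\lambda^nAL^n\int fw+O(1)\le(1+\eta)^{2n}\lambda^nA\chi_n(\Theta)L^n+O(1).$$

*Case $\Theta\succeq\gamma I$.* Take $\rho$ so large that all relevant atoms come from $\nu_0$. The boxes are cubes of diameter $\eta/10$, and $j$ goes to the box containing $x_j$.

Apply the remark after (1) to the part of $\mathcal C_0^+$ that is mapped outside box $a$, and subtract from (20). This gives $N_a\le(1+o(1))(1+\eta)^n\lambda^nAL^n\operatorname{vol}(a)$. By Lemma 2(a), $\int f\le2^n/\delta_n\le(1+\eta)\chi_n(\Theta)$ for large $\gamma$. Hence

$$M\le(1+o(1))(1+\eta)^{n+1}\lambda^nA\chi_n(\Theta)L^n.$$

Choosing $\eta$ small proves the upper bound in both cases. ∎

### D. Nested Lattices

For $n=1,2,8,24$, there is a direct construction for (11). Let the centers form a lattice $\Lambda$, with weights equal to its covolume. Choose $2\pi\Lambda^*$ to be a densest lattice with minimum distance $\sqrt{(1+2\eta)L}$. Poisson summation gives (i).

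Next, take a densest lattice for the metric $(I+K)^{-1}$, with minimum distance $\sqrt{8(1+2\eta)L}$. Round its basis vectors to $\Lambda$, which is a relative change of $O(1/L)$. Labeling by the cosets of this sublattice gives (ii). The number of cosets is $(1+o(1))\,e^C(\sqrt2(1+2\eta)L/\pi)^n/\delta_n^2$, in agreement with (3) and (11).

## V. Proof of the Lower Bound in Theorem 1

Consider any $M$-ary scheme with rate at least $C-\varepsilon$. We may assume $M\le L^{n+1}$. We extract labeled bumps from the scheme and then count them.

### A. Local Approximation of the Posteriors

The input constraint gives $\mathrm E\log[\varphi_\alpha(Z)/\varphi_K(X+Z)]\le C$. Subtracting (8), we have

$$\varepsilon\ge\mathrm E\log\frac{P(U|S,D)\,\varphi_\alpha(Y-S-X)}{P(U|Y,D)\,\varphi_K(Y-S)}.$$

Fix a dither value for which the conditional expectation is at most $\varepsilon$, and put $g_u(y)=P(u|y)$. This expectation is the divergence between the true law of $(S,U,X,Y)$ and the law $r(s,y)g_u(y)P(dx|u,s)$. Divergence dominates squared Hellinger distance, so

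$$\int\sum_u\iint\Big(\sqrt{p(s)P(u|s)\varphi_\alpha(y-s-x)}-\sqrt{r(s,y)g_u(y)}\Big)^2dy\,P(dx|u,s)\,ds\le\varepsilon.$$

In each cube of the unit grid, choose an $s$ where the outer integrand is at most $\varepsilon$. Call these points the *net*. For each net point $s$ and each $u$, choose an $x$ for which the $y$-integral is at most its average. By (14), the bump $B_{u,s}$ with center $s+\alpha^{-1}x$ and mass $p(s)P(u|s)$ at $s$ satisfies

$$\int r(s,y)\big(\sqrt{B_{u,s}(y)}-\sqrt{g_u(y)}\big)^2dy\le\varepsilon. \tag{23}$$

We call $p(s)P(u|s)$ the *own mass* of $B_{u,s}$.

For nonzero bumps, $a=\log(B'/B)$ is affine with gradient $v'-v$. Define the metric $d(B,B')=|a(0)|+|v'-v|$. If $d(B,B')\le1/L$ and $s,y,v=O(\sqrt L)$, then (14) shows that

$$B'(y)/B(y)=1+o(1),\qquad m_{B'}(s)/m_B(s)=1+o(1). \tag{24}$$

The next lemma says that a letter remains tied to one bump wherever that bump has mass well above $\varepsilon$.

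**Lemma 4.** Fix $0<\beta<1$. Let $s,s'$ be net points, let $B=B_{u,s}$ have center $v$, and suppose $\mu=\min(m_B(s),m_B(s'))\ge\varepsilon^{1-\beta}$. Then $s,s',v=O(\sqrt L)$, the bump $B_{u,s'}$ is nonzero, and

$$d(B,B_{u,s'})\lesssim\sqrt{\varepsilon/\mu}.$$

*Proof.* Let $\mathcal T$ be the unit ball around $s+\alpha(v-s)$. On $\mathcal T$, the product $rB$ is at least a constant times $m_B(s)$. Since $g_u\le1$, the bound (23) forces $\int_{\mathcal T}r(s,y)dy\ge\varepsilon$. Thus $s,v=O(\sqrt L)$. The weight of $B$ is at most $1/\varphi_{I+K}(v-s)=e^{O(L)}$, so $s'=O(\sqrt L)$ as well.

First suppose $|s-s'|\le1+2\sqrt n$, and assume only that $m_B(s)\ge\varepsilon^{1-\beta}$. Then $r(s',y)\gtrsim r(s,y)$ on $\mathcal T$. Applying (23) at both net points gives

$$\int_{\mathcal T}\big(1-\sqrt{B_{u,s'}/B}\big)^2dy\lesssim\varepsilon/m_B(s)\le\varepsilon^\beta.$$

In particular, $B_{u,s'}\ne0$. Let $b$ be the maximum of $|a|$ on $\mathcal T$, where $a=\log(B_{u,s'}/B)$. Since $a$ is affine, $|a|\ge b/2$ on a fixed fraction of $\mathcal T$. There the integrand is at least $(1-e^{-b/4})^2$. Hence $b$, and also $d(B,B_{u,s'})$, is $\lesssim\sqrt{\varepsilon/m_B(s)}$.

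In general, join $s$ to $s'$ by $O(\sqrt L)$ such steps, through net points $s_i$ within $\sqrt n$ of the segment. The function $\log m_B$ is concave and has gradient $O(\sqrt L)$ in this region. Therefore $m_B(s_i)\gtrsim\mu$ uniformly in $i$.

As long as $d(B,B_{u,s_i})\le1/L$, (24) shows that $B_{u,s_i}$ has own mass at least $m_B(s_i)/2$. The one-step bound, with $\beta/2$ in place of $\beta$, then gives $d(B_{u,s_i},B_{u,s_{i+1}})\lesssim\sqrt{\varepsilon/\mu}$, uniformly in $i$. The sum of all these bounds is $\lesssim\sqrt{\varepsilon/\mu}\le\varepsilon^{\beta/2}$, and so stays below $1/L$. Induction completes the proof. ∎

### B. Global Approximation

**Lemma 5.** There are $L^{O(1)}$ labeled bumps $B_j$, with labels in the alphabet of $U$ and sum $F$, such that:

(a) for every $s\in\mathbb R^n$, the bumps with $m_{B_j}(s)\ge\varepsilon^{1-\eta}$ have distinct labels;

(b) $\int\varphi_\Gamma F\lesssim1$;

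(c) if $\varphi_\Gamma(y_0)\ge\varepsilon^{1-\eta}$, then $\int_{|y-y_0|\le1}|F-1|\,dy\lesssim\sqrt{\varepsilon/\varphi_\Gamma(y_0)}$.

*Proof.* Call $B_{u,s}$ a *candidate* with label $u$ if its own mass is at least $\varepsilon^{1-\eta/4}$. By Lemma 4, there are $L^{O(1)}$ candidates.

Each $m_B$ is a Gaussian function of fixed shape, whose maximizer is linear in the center of $B$. Suppose two candidates have label $u$ and centers at distance at most 1. At a net point $s^*$ nearest to one maximizer, both masses are within a constant factor of their maxima. Lemma 4 puts both candidates within distance $\lesssim\varepsilon^{\eta/8}$ of $B_{u,s^*}$.

Having the same label and centers within distance 1 is therefore an equivalence relation. From each class, select a member $B_j$ with the largest own mass.

Take $s^*$ nearest to the maximizer of $m_{B_j}$. By Lemma 4 and (24), the own mass of $B_{u,s^*}$ is at least a constant times $\max m_{B_j}$. This bump is either in the class of $B_j$ or is not a candidate. In both cases its own mass is at most that of $B_j$. So $\max m_{B_j}$ is at most a constant times the own mass of $B_j$.

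In particular, $\int\varphi_\Gamma B_j=\int m_{B_j}=O(1)$, which proves (b). Moreover, if $B_j$ has label $u$, Lemma 4 gives

$$d(B_j,B_{u,s})\lesssim\sqrt{\varepsilon/m_{B_j}(s)}\quad\text{at net points with }m_{B_j}(s)\ge\varepsilon^{1-\eta/4}. \tag{25}$$

Selected bumps with the same label have centers more than 1 apart. Hence at most one of them meets the condition in (25) at a given net point. A point $s$ as in (a) is $O(\sqrt L)$, so moving it to the net changes the masses by factors $e^{O(\sqrt L)}$. This proves (a).

For (c), let $\mathcal T$ be the unit ball around $y_0$, and set $\tau=\sqrt{\varepsilon/\varphi_\Gamma(y_0)}\le\varepsilon^{\eta/2}$. Choose a net point $s$ nearest to the maximizer of $r(\cdot,y_0)$. Then $r(s,y)\gtrsim\varepsilon/\tau^2$ on $\mathcal T$. By (23) and the Cauchy–Schwarz inequality,

$$\int_{\mathcal T}B_{u,s}=O(1),\qquad\int_{\mathcal T}|B_{u,s}-g_u|\lesssim\tau. \tag{26}$$

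Fix $u$, and put $b_j=\int_{\mathcal T}B_j$ for the selected bumps with this label. Those with $b_j<\tau$ contribute $\lesssim\tau$ in total. There are two cases.

- *Some $b_j\ge\tau$.* Then $m_{B_j}(s)\gtrsim\varepsilon b_j/\tau^2\ge\varepsilon^{1-\eta/2}$, so $j$ is unique. By (25), $|B_{u,s}/B_j-1|\lesssim\tau/\sqrt{b_j}\le\sqrt\tau$ on $\mathcal T$. Thus $b_j=O(1)$ by (26), and $\int_{\mathcal T}|B_{u,s}-B_j|\lesssim\tau$.

- *All $b_j<\tau$.* If $B_{u,s}$ is a candidate, comparing it with the selected member of its class gives $\int_{\mathcal T}B_{u,s}\le2\tau$. Otherwise, its small own mass gives $\int_{\mathcal T}B_{u,s}\lesssim\tau^2\varepsilon^{-\eta/4}\le\tau$.

In both cases, the selected bumps with label $u$ sum to $g_u$ up to an error $\lesssim\tau$ in $L^1(\mathcal T)$. Summing over $u$ and using $\sum_ug_u=1$ proves (c). ∎

### C. Density of the Centers

Write $B_j(y)=\omega_j\varphi_I(y-v_j)$, and call $j$ *heavy* if $\omega_j\ge e^{-\sqrt L}$.

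**Lemma 6.** Fix $R>0$ and $4\eta\le t\le1$, and put $\Omega^2=(1-\eta)(t-3\eta)L$. For all large $L$ and all $z$ with $\Psi(z)\le(1-t)L$, the cube $z+(0,2\pi R/\Omega)^n$ contains at least $N(R)$ heavy centers.

*Proof.* For $|\xi|\le\Omega$, define

$$k_\xi(y)=\exp\Big(\frac{|\xi|^2/2-i\xi\cdot y}{1-\eta}\Big)\varphi_{(1/\eta-1)I}(y).$$

Taking Fourier transforms shows that $k_\xi*\varphi_I(v)=\varphi_{I/\eta}(v)e^{-i\xi\cdot v}$. Therefore

$$\sum_j\omega_j\varphi_{I/\eta}(v_j-z)e^{-i\xi\cdot(v_j-z)}-\hat\varphi_{I/\eta}(\xi)=\int k_\xi(y-z)\,(F(y)-1)\,dy. \tag{27}$$

We have $|k_\xi(y)|=O(e^{(t-3\eta)L/2-\eta|y|^2/2})$ and $\Psi_0(z)\le(1-t+\eta)L$.

If $|y-z|\le\rho_1\sqrt L$, then (15) gives $\Psi_0(y)\le(1-t+2\eta)L$. By Lemma 5(c), this region contributes $\lesssim e^{(t-3\eta)L/2-(t-2\eta)L/2}=\varepsilon^{\eta/2}$ to (27).

Elsewhere, $\Psi_0(y)\le2L+\eta|y-z|^2/4$ and $\eta|y-z|^2/4\ge4L$. Hence $|k_\xi(y-z)|=O(\varepsilon)\varphi_\Gamma(y)$, and Lemma 5(b) bounds the contribution by $\lesssim\varepsilon$. So (27) is exponentially small, uniformly in $z$ and $\xi$.

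Put $b=\Omega/2\pi$ and

$$\nu_L=b^n\sum_j\omega_je^{-\eta|v_j-z|^2/2}\,\boldsymbol\delta_{b(v_j-z)},$$

where $\boldsymbol\delta_x$ is the unit mass at $x$. For a test function $g$ as in Sec. II-B, Fourier inversion and (27) give

$$\int g\,d\nu_L=\int g(x)e^{-\eta|x|^2/(2b^2)}dx+o(1), \tag{28}$$

uniformly over translates of $g$. Choosing $g\ge0$ with $g\ge1$ on a unit cube shows that the $\nu_L$ give uniformly bounded mass to unit cubes. Thus every sequence with $L\to\infty$ has a vaguely convergent subsequence, and its limit is a quadrature by (28).

The indices that are not heavy have total mass $o(1)$. If the lemma failed along a sequence, the limit would have fewer than $N(R)$ support points in $(0,R)^n$. This contradicts the definition of $N(R)$. ∎

### D. Counting Labels

Set $\lambda=1-4\eta$ and $x_j=\Pi_\lambda v_j$. Suppose two heavy indices have intersecting cells. By (16), there is an $s$ where both masses are $\gtrsim\varepsilon^{1-4\eta}$. Their labels then differ by Lemma 5(a). Hence every admissible $f$ satisfies

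$$M\ge\sum_{j\text{ heavy}}f(x_j). \tag{29}$$

Let $\mathcal C$ be a fixed closed cube on which $w>0$, and let $(1-t)L$ be the maximum of $\Psi$ on $\Pi_\lambda^{-1}\mathcal C$. Then $t-4\eta=\lambda\min_{\mathcal C}w^{2/n}$. Fill $\Pi_\lambda^{-1}\mathcal C$ with the cubes of Lemma 6, and let $N(R)/R^n$ approach $\sigma_n$. By (16), the number of heavy $x_j$ in the interior of $\mathcal C$ is at least

$$(1-o(1))(1-\eta)^{n/2}\lambda^nAL^n\operatorname{vol}(\mathcal C)\min_{\mathcal C}w.$$

Insert this in (29), take lower Riemann sums, and then take the supremum over $f$. We obtain

$$\liminf_{\varepsilon\to0}M(\varepsilon)/L^n\ge(1-\eta)^{n/2}(1-4\eta)^nA\,\chi_n(\Theta).$$

Choosing $\eta$ small completes the proof of Theorem 1. ∎

## VI. Conclusions

At high SNR or under strong interference, the smallest near-optimal DPC alphabet is governed by a quadrature density and a coloring of ellipsoids. The coloring is a radial fold when $\Theta\preceq I$, and it approaches a sphere packing as $\Theta$ grows.

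The converse concerns the single-letter rate (8); it does not address arbitrary block codes or the whole broadcast region. Open problems include the exact constant for fixed $K$ and $Q$, the value of $\chi_n(\Theta)$ for intermediate $\Theta$ when $n\ge2$, and the value of $\sigma_n$ in other dimensions.

## Appendix

*Proof of Lemma 1.* (a) A nonnegative test function that is at least 1 on a unit cube shows that $\nu$ gives all unit cubes mass at most a constant $c_n$. Split $g=g_0+g_1$ with a fixed smooth frequency cutoff that equals 1 for $|\xi|\le\Omega$ and has compact support in $|\xi|<2\pi$. The quadrature is exact for $g_0$. By Fourier inversion, $(1+|x|)^{n+1}|g_1(x)|$ is at most a constant times the sum in (2). Summing over unit cubes proves (2).

(b) By Poisson summation, the dual lattice with weights $\delta$ is a quadrature. Averaging shows that one of its translates has at most $R^n/\delta$ points in $(0,R)^n$.

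(c) Let $\nu$ attain $N(R)$. Take a smooth $\psi\not\equiv0$ with $0\le\psi\le1$ and compact support in $(0,1)^n$. Put $\psi_R(x)=\psi(x/R)$ and $V=\int\psi_R$. The measure $\mu=\psi_R\nu$ has at most $N(R)$ atoms $x_j$, with masses $a_j$.

Fix $\Omega<2\pi$. Part (a), used with a slightly larger cutoff, shows that $\hat\mu-\hat\psi_R\to0$ uniformly on $|\xi|\le\Omega$ as $R\to\infty$. Thus $\sum_ja_j=V+o(1)$, and

$$\begin{aligned}\Omega^n\hat h(0)\sum_ja_j^2&\overset{(a)}\le\Omega^n\sum_{j,k}a_ja_k\hat h(\Omega(x_j-x_k))=\int h(\xi/\Omega)|\hat\mu(\xi)|^2d\xi\\&\overset{(b)}\le h(0)\int_{|\xi|\le\Omega}|\hat\mu|^2d\xi\overset{(c)}\le(1+o(1))h(0)(2\pi)^nV.\end{aligned}$$

Step $(a)$ uses $\hat h\ge0$, step $(b)$ uses $h\le h(0)$ and the sign condition, and step $(c)$ uses Plancherel's theorem. Now apply $N(R)\ge(\sum_ja_j)^2/\sum_ja_j^2$, and let $R\to\infty$, $\Omega\to2\pi$, and $\int\psi\to1$. For positivity, take $h$ to be the autocorrelation of a smooth nonnegative function supported in a small ball. ∎

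*Proof of Lemma 2.* The cell $\mathcal E(x)$ lies in the open unit ball around $x$. Points at distance at least 2 therefore have disjoint cells.

(a) Average the constraint on $f$ over translates of a periodic set with minimum distance 2. Letting its density approach $\delta_n/2^n$ gives $\int f\le2^n/\delta_n$. Since $w\le1$, this also bounds $\chi_n(\Theta)$.

Conversely, fix $0<t<1$ and a ball $\mathcal B$ around the origin. For large $\Theta$, we have $w\ge t$ on $\mathcal B$. Also, any two points of $\mathcal B$ at distance at most $2t$ have their midpoint in both cells. Let $N^*$ be the largest size of a $2t$-separated subset of $\mathcal B$. Then $\mathbf 1_{\mathcal B}/N^*$ is admissible, so $\chi_n(\Theta)\ge t\operatorname{vol}(\mathcal B)/N^*$. The right side tends to $t(2t)^n/\delta_n$ as $\mathcal B$ grows. Let $t\to1$.

(b) All cells with $|x|<1$ contain $s=0$. The indicator of the open unit ball is thus admissible, which proves "$\ge$" in (6).

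For $n=1$ and $|x|<1$, we have $\sum_kf(x+2k)\le1$ and $w(x+2k)\le w(x)$. Integration proves "$\le$".

Now suppose $\Theta\preceq I$. For a unit vector $e$, put $a=e^T(I+\Theta)^{-1}e\ge1/2$. The weight in polar coordinates along both $e$ and $-e$ is

$$W(\varrho)=\varrho^{n-1}w(\varrho e)=\varrho^{-1}\big([\varrho^2-a\varrho^4]^+\big)^{n/2},$$

which vanishes for $\varrho\ge\sqrt2$. For $0<t<1$, the value of $\varrho^2-a\varrho^4$ at $1+t$ minus its value at $1-t$ is $4t(1-2a(1+t^2))\le0$. Hence $W(1+t)\le W(1-t)$. The points $(1+t)e$ and $-(1-t)e$ are at distance 2, so

$$f((1+t)e)\,W(1+t)+f(-(1-t)e)\,W(1-t)\le W(1-t).$$

Integrating over $t$ and $e$ proves "$\le$" in (6). ∎
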